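# The Price of Periodicity under Recovering Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits in which up to $K$ of $N$ arms are pulled in each time period, and the mean reward of an arm is an arbitrary non-decreasing function of its idle time. Simchi-Levi, Zheng and Zhu proposed purely periodic policies, which pull each arm at one fixed interval. They showed that the best such policy loses at most a fraction $(2+o(1))/\sqrt K$ of the fluid upper bound, and that it can be forced to lose $(1/6-o(1))/\sqrt{K\ln K}$. The best published guarantee we know for unrestricted policies has loss $(1+o(1))/\sqrt{2\pi K}$. We prove that the worst-case loss of the best purely periodic policy is

$$\frac{1}{\sqrt{K\,(\ln K+\ln\ln K+O(1))}}.$$

A deterministic polynomial-time algorithm attains this bound, and the matching lower bound holds even against the true optimum. We also determine the sharp asymptotic loss as a function of both $K$ and the longest recovery time. When the rewards are unknown, the new ratio is attainable with $\widetilde O(N\sqrt T)$ regret.

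**Key words:** recovering rewards, periodic scheduling, approximation ratio, online learning

## 1. Introduction

In many sequential decision problems, an action loses value when it is used and regains value while it rests. A live-streaming host, for example, has room for $K$ products in a session, and a product sells poorly if it was featured the day before. The simplest plan for such a host is a fixed calendar, with one product every third day, another every seventh day, and so on. Suppliers and viewers can then be told the whole schedule in advance. This paper asks how much reward such a calendar must give up.

Simchi-Levi, Zheng and Zhu (2021), henceforth SZZ, formalized these calendars as *purely periodic policies* (PPPs). Their main theorem constructs a PPP with long-run approximation ratio

$$\gamma_K=\max_{a\in\mathbb Z_+}\frac{a}{a+1}\cdot\frac{K}{K+a}=1-\frac{2+o(1)}{\sqrt K}.$$

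They also gave instances on which every PPP loses a fraction $\Omega(1/\sqrt{K\ln K})$ of their upper bound. Papadigenopoulos, Caramanis and Shakkottai (2022) raised the ratio to $1-K^K/(\mathrm e^K K!)$ with a randomized policy that is not purely periodic. Its loss is still of order $1/\sqrt K$.

Two difficulties stand in the way of a sharp answer. The first concerns the order of the loss. Rounding periods to relative accuracy $1/a$ creates about $a$ families of periods, and scheduling the families separately wastes about $a$ of the $K$ slots. To beat $1/\sqrt K$, different families must share slots. The second concerns the constant. An arm can lose reward because its period is lengthened or because it is dropped. A sharp bound must avoid charging both losses to the same arm, and it must lengthen short periods by no more than one time unit.

Our contributions are as follows.

1. **An Optimal Planning Algorithm.** We construct a PPP with loss $(1+o(1))/\sqrt{K\ln K}$. This is smaller than both earlier guarantees by an unbounded factor. More generally, if all arms recover within $\tau$ time periods, the loss is at most $1+O(1/\ln\min\{K,\tau\})$ times
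$$\max_{2\le x\le\tau}\ \frac{\text{number of primes up to }x}{K+\text{sum of the primes up to }x}.$$

2. **A Matching Impossibility Result.** No PPP can improve on this expression asymptotically. Our lower bound compares PPPs with an actual feasible policy, so the loss is caused by periodicity and not by a loose benchmark.

3. **Learning and Moderate Capacities.** The new worst-case ratio carries over to the online problem. We also give a simple PPP with ratio at least $1-1/\sqrt K$, whose guarantee exceeds $\gamma_K$ for every $K\ge2$.

Our improvement over Papadigenopoulos et al. (2022) holds for all sufficiently large $K$. We do not claim it for small $K$.

### 1.1. Related Literature

**Bandits with Recovering Rewards:** For one pull per time period, Kleinberg and Immorlica (2018) give an approximation scheme for concave recovery, and Basu et al. (2019) obtain the ratio $1-1/\mathrm e$ for blocking bandits. The two papers closest to ours are SZZ and Papadigenopoulos et al. (2022). We take the model, the policy class and the rounding grid from the former, and the linear form of the upper bound from the latter. Our hard instance is a reweighted version of the one in SZZ, which already combines stationary arms with arms of prime period.

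**Periodic Scheduling:** Scheduling periods that divide one another is classical (Holte et al. 1989). Our merging operation is the tree construction of perfectly periodic scheduling (Bar-Noy et al. 2004); Brakerski et al. (2006) treat several servers. Setting aside complete round-robin channels is an idea from windows scheduling (Bar-Noy and Ladner 2003). Kleinberg and Mishra (2026) prove NP-hardness and give an approximation scheme for the single-channel pinwheel problem, in which gaps need not be exact. What we add is to group periods by their largest prime factor and to choose which primes receive a slot.

## 2. Model and Assumptions

There are $N$ arms, and at most $K$ of them may be pulled in each time period $t=1,\dots,T$, where $2\le K\le N$. Pulling arm $i$ exactly $d$ time periods after its previous pull gives a random reward with mean $R_i(d)$. Every arm is treated as last pulled at time $0$. We use the assumptions of SZZ.

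**Assumption 1 (Monotonicity).** Each $R_i$ is non-decreasing.

**Assumption 2 (Boundedness).** Rewards lie in $[0,R_{\max}]$, where $R_{\max}$ is known. Given the arm and its idle time, a reward is independent of the past.

**Assumption 3 (Finite-time Recovery).** Each $R_i$ is constant from some $d_i^{\max}$ onward.

Assumption 3 is used only offline, where the input is the table of values $R_i(d)$ for $d\le d_i^{\max}$. We let $\tau\in\{2,3,\dots\}\cup\{\infty\}$ be an upper bound on all $d_i^{\max}$. The choice $\tau=\infty$ is always allowed.

Throughout, $p$ denotes a prime. We write $\pi(x)$ and $\sigma(x)$ for the number and the sum of the primes up to $x$, and $P(d)$ for the largest prime factor of $d\ge2$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Offline Planning Problem

### 3.1. Problem Statement

In the offline problem the functions $R_i$ are known. Let $\mathrm{OPT}(T)$ be the largest expected total reward of any feasible policy. A policy has long-run ratio $\gamma$ if it earns at least $\gamma\cdot\mathrm{OPT}(T)$, up to an additive term independent of $T$.

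### 3.2. Purely Periodic Policies

**Definition 1 (SZZ).** A PPP gives each arm a period $e_i\in\mathbb Z_+\cup\{\infty\}$. An arm with finite period is pulled at exactly the times in one residue class modulo $e_i$, and the other arms are never pulled. A $K$-PPP is a PPP that never pulls more than $K$ arms at once.

The long-run average reward of a PPP is $\sum_iR_i(e_i)/e_i$, where arms of infinite period contribute zero. Feasibility depends on the prime factors of the periods.

**Example 1.** Four arms with periods $5,7,11,13$ are eventually pulled together, whatever their offsets. Four arms with periods $5,15,25,45$ never meet if their offsets differ modulo $5$. The scheduling step of SZZ separates periods with different odd parts, so it uses four slots in both cases.

## 4. Bounds and Policy Construction for $K$-PPP

We first introduce the benchmark and the target loss. We then construct the policy and state the guarantees. All proofs appear at the end of the paper.

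### 4.1. Bounding the Objective

Let $\mathrm{UB}$ be the value of

$$\sup_{y\ge0}\ \sum_{i,d}\frac{R_i(d)}{d}\,y_{i,d}\qquad\text{s.t.}\qquad\sum_{i,d}\frac{y_{i,d}}{d}\le K,\qquad\sum_dy_{i,d}\le1\quad\forall i.\tag{1}$$

This is the bound $\mathrm{UB}_{\mathcal R}[K]$ of SZZ, with each of their piecewise linear objective terms written as a mixture of periods. The next lemma is due to them; see also Papadigenopoulos et al. (2022).

**Lemma 1.** We have $\mathrm{OPT}(T)\le\mathrm{UB}\cdot T$. Under Assumption 3, one can compute in polynomial time *nominal periods* $d_i\in\{1,\dots,d_i^{\max}\}\cup\{\infty\}$ with

$$\sum_i\frac1{d_i}\le K+1,\qquad\sum_i\frac{R_i(d_i)}{d_i}\ge\mathrm{UB}.$$

Our target loss $\delta$ and two associated scales are

$$\delta=\delta(K,\tau)=\max_{2\le x\le\tau}\frac{\pi(x)}{K+\sigma(x)},\qquad D=\frac1\delta,\qquad L=\min\{D,\tau\}.\tag{2}$$

**Lemma 2.** The quantities in (2) have the following properties.

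- (i) $\sum_{p\le L}(D-p)=K$.
- (ii) $L\ge2$, $L\ge\min\{\tau,\sqrt K\}$, $K=\Omega(L^2/\ln L)$ and $K\delta=\Omega(L/\ln L)$.
- (iii) If $\tau=\infty$, then $D^2=K(\ln K+\ln\ln K+O(1))$.

Part (i) explains the design. Suppose each prime $p\le L$ receives a slot with probability $1-p/D$. The expected number of slots used is then $K\delta$, a fraction $\delta$ of the capacity. If $p$ receives no slot, we change period $p$ to $p+1$. The expected fraction of reward lost by that change is $(p/D)/(p+1)<\delta$. We will arrange for these two costs to fall on disjoint sets of arms.

### 4.2. Constructing a $K$-PPP

We build the schedule from groups of arms that together occupy one arithmetic progression.

**Definition 2.** A *bundle* of period $d$ is a possibly empty set of arms in which arm $i$ holds a residue class $r_i+m_i\mathbb Z$. These classes are pairwise disjoint, and $m_id\ge d_i$. The *mass* of the bundle is $1/d$. The *value* of arm $i$ is $R_i(d_i)/(m_id)$, and the value of the bundle is the sum over its arms. A bundle of period $1$ is a *track*.

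A track is a $1$-PPP in which arm $i$ has period $m_i$. By monotonicity, its long-run average reward is at least its value. Any $K$ tracks on disjoint sets of arms form a $K$-PPP.

Initially, each arm with $d_i<\infty$ is a bundle of period $d_i$ with $m_i=1$. We use three operations.

- **Stretch.** Raise the period of a bundle from $d$ to $e$. This multiplies its mass and all its values by $d/e$.
- **Merge.** Combine $k$ bundles of period $ke$, numbered $j=0,\dots,k-1$, into one bundle of period $e$. An arm of bundle $j$ receives the class $(j+kr_i)+km_i\mathbb Z$. The new classes are disjoint, and the total mass and all values are unchanged.
- **Pad.** Add an empty bundle. This adds mass but no value.

#### Step 1: Compressing

We first remove long periods, using the rounding grid of SZZ.

**Lemma 3.** For each integer $a\ge1$ there is a procedure $\mathrm{Compress}(a)$ that leaves bundles of period at most $2a$ untouched and increases the total mass by less than $1$. Every arm in another bundle loses at most a fraction $1/(a+1)$ of its value and ends in a bundle whose period lies in $(a,2a]$.

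Set

$$a=\lceil2L\rceil,\qquad b=\lceil L^{3/2}\rceil.$$

We run $\mathrm{Compress}(b)$, whose loss is negligible. Then, for each $d$, we merge groups of $d$ bundles of period $d$ into tracks for as long as possible. The tracks present at this point are the *core tracks*, and the other bundles form the *remainder*. Finally, we run $\mathrm{Compress}(a)$ on the remainder only.

#### Step 2: Shifting

The remainder now has periods in $[2,2a]$. Define

$$\mathcal F=\bigl\{\min\{P(d),P(d+1)\}:\ 2\le d\le2a\bigr\}.$$

Given a set of primes $\mathcal P\supseteq\mathcal F$, we stretch each remainder bundle whose period $d$ has $P(d)\notin\mathcal P$ to period $d+1$. For such a $d$, the minimum above must be $P(d+1)$, so $P(d+1)\in\mathcal P$. Thus a shift by one always suffices.

#### Step 3: Scheduling

Bundles whose periods have the same largest prime factor can share tracks. Let

$$S(x)=\sum_{2\le d\le x}\frac1{P(d)}.$$

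**Lemma 4.** Consider bundles of total mass $h$ whose periods $d$ lie in $[2,x]$ and satisfy $P(d)\in\mathcal P$. They can be turned into at most $h+S(x)+|\mathcal P|$ tracks with no loss of value.

The next lemma shows that $S(x)$ and the compulsory primes $\mathcal F$ contribute only lower-order costs.

**Lemma 5.** For $x\ge2$,

$$S(x)=O\!\left(\frac{x}{\ln^2x}\right),\qquad\sum_{2\le d\le x}\min\{P(d),P(d+1)\}=O\!\left(\frac{x^2}{\ln^2x}\right).$$

**Algorithm 1 (Offline Planning).**

1. Compute the nominal periods of Lemma 1 and form the initial bundles.
2. Run Step 1 to obtain the core tracks and the compressed remainder.
3. For each $x=1,\dots,\lfloor L\rfloor$, run Steps 2 and 3 on a copy of the remainder with $\mathcal P=\mathcal F\cup\{p\le x\}$. From the core tracks and the new tracks, keep the $K$ most valuable, or all of them if there are fewer than $K$.
4. Return the candidate with the largest total value.

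### 4.3. Main Results

Define

$$W=3+S(2a+1)+\frac1L\sum_{p\in\mathcal F}p,\qquad H=2b+3a+1.$$

If $H<K$, let

$$\varepsilon(K,\tau)=\min\left\{1,\ \frac{K\delta+W}{K-H}+\frac{\delta}{\sqrt L}\right\}.\tag{3}$$

Otherwise let $\varepsilon(K,\tau)=1$.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 runs in deterministic polynomial time and returns a $K$-PPP with long-run average reward at least $(1-\varepsilon(K,\tau))\,\mathrm{UB}$. For every $T\ge1$, its expected total reward is at least

$$\bigl(1-\varepsilon(K,\tau)\bigr)\,\mathrm{UB}\cdot T-2NR_{\max}.$$

Moreover,

$$\varepsilon(K,\tau)\le\left(1+O\!\left(\frac1{\ln L}\right)\right)\delta(K,\tau).$$

The ratio does not depend on $N$, on $T$, or on the shape and scale of the rewards. The returned policy also has extra structure, since it splits into $K$ separate tracks. The next theorem shows that general PPPs do no better asymptotically.

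**Theorem 2.** There is an absolute constant $C$ with the following property. For all $K$ and $\tau$, there is an instance with recovery times at most $\tau$ on which every $K$-PPP has long-run average reward at most

$$\left[1-\left(1-\frac{C\ln L}{\sqrt L}\right)\delta(K,\tau)\right]\cdot\liminf_{T\to\infty}\frac{\mathrm{OPT}(T)}{T}.$$

The instance does not depend on the policy, so choosing a PPP at random does not help.

Let $\gamma^*(K,\tau)$ be the infimum, over instances with recovery times at most $\tau$, of the best long-run average reward of a $K$-PPP divided by $\mathrm{UB}$.

**Corollary 1.** We have

$$1-\gamma^*(K,\tau)=\left(1+O\!\left(\frac1{\ln\min\{K,\tau\}}\right)\right)\max_{2\le x\le\tau}\frac{\pi(x)}{K+\sigma(x)}.$$

In particular, as $K\to\infty$,

$$1-\gamma^*(K,\infty)=\frac1{\sqrt{K\,(\ln K+\ln\ln K+O(1))}}.$$

Both statements remain true if $\mathrm{UB}$ is replaced by $\liminf_T\mathrm{OPT}(T)/T$.

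The corollary has two regimes. If $\tau\to\infty$ with $\tau=o(\sqrt{K\ln K})$, then $\sigma(\tau)=o(K)$ and the loss is asymptotic to $\tau/(K\ln\tau)$. In this regime periodicity costs one slot for each prime up to $\tau$. Once $\tau$ passes about $\sqrt{K\ln K}$, longer recovery times no longer affect the leading term.

## 5. The Online Learning Problem

We now suppose that the functions $R_i$ are unknown, and we use only Assumptions 1 and 2.

### 5.1. Design Framework

We keep the phases and upper confidence bounds of SZZ. These bounds need not be monotone in $d$, so they cannot be passed directly to Algorithm 1. A running minimum restores monotonicity and preserves optimism.

A pull is *recorded* if the previous pull of the same arm occurred in the same phase. Let $n_i(d)$ and $\bar R_i(d)$ be the number and the average of the recorded rewards of arm $i$ at idle time $d$. Put

$$U_i(d)=\min\left\{R_{\max},\ \bar R_i(d)+R_{\max}\sqrt{\frac{2\ln(NT)}{n_i(d)}}\right\},\qquad\hat R_i(d)=\min_{d'\ge d}U_i(d'),$$

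where $U_i(d)=R_{\max}$ if $n_i(d)=0$.

**Algorithm 2 (Online Learning).** Divide the horizon into phases of length $\phi=\lceil\sqrt T\rceil$, the last of which may be shorter. At the start of each phase, run Algorithm 1 on $\hat R$ with $\tau=\infty$. Follow the resulting policy until the phase ends.

Each $\hat R_i$ is non-decreasing and equals $R_{\max}$ from $\phi$ onward, so it is a valid input.

### 5.2. Theoretical Guarantee

**Theorem 3.** For $T\ge2$, the expected total reward of Algorithm 2 is at least

$$\bigl(1-\varepsilon(K,\infty)\bigr)\,\mathrm{UB}\cdot T-O\bigl(R_{\max}N\sqrt T\ln(NT)\bigr).$$

For comparison, Corollary 1 of SZZ has ratio $\gamma_K$ and regret $\widetilde O(\max\{N,K^{3/4}N^{1/2}\}\sqrt T)$.

## 6. Refining the Ratio for Moderate $K$

The lower-order terms in (3) are large unless $K$ is large. For moderate $K$, a simpler observation helps. Lengthening a period frees capacity, and that capacity can pay for the slots wasted in scheduling. The two factors in $\gamma_K$ can then be replaced by a minimum.

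**Proposition 1.** Under Assumptions 1–3, one can compute in polynomial time a $K$-PPP with long-run average reward at least $\gamma_K'\,\mathrm{UB}$, where

$$\gamma_K'=\max_{a\in\{1,\dots,K-1\}}\min\left\{\frac a{a+1},\ 1-\frac aK\right\}\ge1-\frac1{\sqrt K}.$$

Moreover, $\gamma_K'>\gamma_K$ for every $K\ge2$.

| $K$ | 6 | 12 | 50 | 100 |
|---|---|---|---|---|
| $\gamma_K$ | 0.500 | 0.600 | 0.768 | 0.826 |
| $\gamma_K'$ | 0.667 | 0.750 | 0.860 | 0.900 |

SZZ also give a separate algorithm with ratio $1/2$. Proposition 1 exceeds that ratio for $K\ge5$.

## 7. Conclusion

We have determined the worst-case cost of pure periodicity for large $K$, including its leading constant, its second-order term and its dependence on the recovery time. The cost comes from prime periods, each of which must either be lengthened or be given a slot. The resulting ratio is attainable both in planning and in learning.

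Our results do not determine $\gamma^*(K,\infty)$ for small $K$, nor the $O(1)$ term in Corollary 1. Theorem 2 concerns PPPs only and places no limit on policies that vary the gaps between pulls.

## References

Bar-Noy A, Dreizin V, Patt-Shamir B (2004) Efficient algorithms for periodic scheduling. *Computer Networks* 45(2).

Bar-Noy A, Ladner RE (2003) Windows scheduling problems for broadcast systems. *SIAM Journal on Computing* 32(4).

Basu S, Sen R, Sanghavi S, Shakkottai S (2019) Blocking bandits. *NeurIPS*.

Brakerski Z, Nisgav A, Patt-Shamir B (2006) General perfectly periodic scheduling. *Algorithmica* 45(2).

Erdős P, Pomerance C (1978) On the largest prime factors of $n$ and $n+1$. *Aequationes Mathematicae* 17.

Halberstam H, Richert HE (1974) *Sieve Methods*. Academic Press.

Holte R, Mok A, Rosier L, Tulchinsky I, Varvel D (1989) The pinwheel: A real-time scheduling problem. *Hawaii International Conference on System Sciences*.

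Kleinberg R, Immorlica N (2018) Recharging bandits. *FOCS*.

Kleinberg R, Mishra A (2026) NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

Papadigenopoulos O, Caramanis C, Shakkottai S (2022) Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. *NeurIPS*. arXiv:2205.14790.

Simchi-Levi D, Zheng Z, Zhu F (2021) Offline planning and online learning under recovering rewards. arXiv:2106.14813.

## Proofs of Statements

We use two classical results.

**Prime number theorem.** For $x\ge2$, we have $\pi(x)=x/\ln x+O(x/\ln^2x)$. In particular, $\pi(x)=\Theta(x/\ln x)$ on this range.

**Sieve bound for prime pairs** (Halberstam and Richert 1974, Chapter 2). Let $u,v\ge1$ and $r,s$ be integers with $|vs-ur|=1$, and let $X\ge2$. The number of integers $0\le j\le X$ for which $vj+r$ and $uj+s$ are both prime is

$$O\!\left(\left(\frac{uv}{\varphi(uv)}\right)^2\frac X{\ln^2X}\right).\tag{4}$$

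Here $\varphi$ is Euler's function, and the implied constant is absolute.

### Proof of Lemma 1

Suppose a policy pulls arm $i$ at idle time $d$ an expected $n_{i,d}$ times. Then $\sum_dd\,n_{i,d}\le T$ for each $i$, and $\sum_{i,d}n_{i,d}\le KT$. Hence $y_{i,d}=d\,n_{i,d}/T$ is feasible in (1). Its objective is the average reward of the policy, which proves the first claim.

Under Assumption 3, weight $y$ on a period $d>d_i^{\max}$ can be replaced by weight $y\,d_i^{\max}/d$ on $d_i^{\max}$. This preserves the objective and feasibility. So (1) reduces to a linear program of polynomial size.

Add a variable $y_{i,\infty}$ with zero reward and zero frequency, making each arm constraint an equality. A basic optimal solution has at most $N+1$ positive variables, and every arm has at least one. Therefore all arms but at most one put weight $1$ on a single period.

Give the exceptional arm whichever of its two periods has the larger $R_i(d)/d$. The objective does not decrease, and the total frequency rises by at most $1$. ∎

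### Proof of Lemma 2

The maximum in (2) exists because $\pi(x)/\sigma(x)\to0$.

(i) By the definition of $D$, we have $\sum_{p\le x}(D-p)\le K$ for all $x\le\tau$, with equality for some $x$. The sum is largest when it includes all its positive terms and no negative ones. This happens at $x=L$.

(ii) Since $\sigma(x)\ge2\pi(x)$, we have $D>2$, so $L\ge2$. Part (i) gives $K\le D\pi(L)\le D^2$, so $L\ge\min\{\tau,\sqrt K\}$.

Part (i) also gives $K\ge(L/2)\,\pi(L/2)$. This is $\Omega(L^2/\ln L)$ for $L\ge4$, and the claimed bound is trivial for $L<4$. It follows that $\sigma(L)\le L\pi(L)=O(K)$. Hence

$$K\delta=\frac{K\pi(L)}{K+\sigma(L)}=\Omega(\pi(L))=\Omega\!\left(\frac{L}{\ln L}\right).$$

(iii) Here $L=D$, so

$$K=\int_0^D\pi(t)\,dt=\frac{D^2}{2\ln D}\left(1+O\!\left(\frac1{\ln D}\right)\right).$$

Thus $D^2=K(2\ln D+O(1))$. Taking logarithms gives $2\ln D=\ln K+\ln\ln K+O(1)$, and substituting proves the claim. ∎

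### Proof of Lemma 3

For a bundle of period $d>2a$, choose $\ell\ge1$ with $a2^\ell<d\le a2^{\ell+1}$. Let $c=\lceil d/2^\ell\rceil$, so that $a+1\le c\le2a$. Stretch the bundle to period $c2^\ell$. It retains a fraction

$$\frac d{c2^\ell}>\frac{c-1}c\ge\frac a{a+1}$$

of its value.

Now fix $c$, and process the periods $c2^\ell$ from the largest $\ell$ down to $\ell=1$. At each level, add one empty bundle if the number of bundles is odd. Then merge the bundles in pairs to period $c2^{\ell-1}$.

All these bundles end at period $c$, and the added mass is less than $\sum_{\ell\ge1}1/(c2^\ell)=1/c$. Summing over $c$ gives $\sum_{c=a+1}^{2a}1/c<1$. ∎

### Proof of Lemma 4

For each period $d$, let $p=P(d)$. Pad the number of bundles of period $d$ to a multiple of $d/p$, and merge them in groups of $d/p$ to period $p$. This adds mass less than $1/P(d)$ for each $d$, and hence at most $S(x)$ in total.

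All periods now belong to $\mathcal P$. For each $p\in\mathcal P$, pad the number of bundles of period $p$ to a multiple of $p$, and merge them into tracks. This adds mass less than $1$ for each prime.

No bundle was stretched, so no value was lost. The number of tracks equals the final mass, which is at most $h+S(x)+|\mathcal P|$. ∎

### Proof of Lemma 5

We may assume that $x$ is large. Put $y=\ln^2x$.

**First sum.** Terms with $P(d)>y$ contribute at most $x/y$. By Rankin's method, the number of other terms is at most

$$\sum_{d:\,P(d)\le y}\left(\frac xd\right)^{3/4}\le x^{3/4}\prod_{p\le y}\bigl(1-p^{-3/4}\bigr)^{-1}\le x^{3/4}\exp\bigl(O(y^{1/4})\bigr).$$

This is $x^{3/4+o(1)}=O(x/y)$, and each term is at most $1$.

**Second sum.** We reduce to prime pairs, in the manner of Erdős and Pomerance (1978). Terms of size at most $x/y$ contribute at most $x^2/y$.

For any other term, write $d=up$ and $d+1=vq$, where $p=P(d)$ and $q=P(d+1)$. Both primes exceed $x/y$. Thus $u,v\le2y$, and $u,v$ are coprime.

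Fix $u$ and $v$. By the Chinese remainder theorem, $d=d_0+uvj$ for a fixed $d_0\in[0,uv)$ and some $0\le j\le x/(uv)$. Then

$$p=vj+\frac{d_0}u,\qquad q=uj+\frac{d_0+1}v,\qquad v\cdot\frac{d_0+1}v-u\cdot\frac{d_0}u=1.$$

Apply (4) with $X=x/(uv)\ge\sqrt x$. Since $(n/\varphi(n))^2=O(n^{1/4})$, the number of such $d$ is $O\bigl((uv)^{-3/4}x/\ln^2x\bigr)$.

Each of them contributes $\min\{p,q\}\le\sqrt{pq}\le2x/\sqrt{uv}$. Their total contribution is therefore

$$O\!\left(\frac{x^2}{\ln^2x}\right)\sum_{u,v\ge1}(uv)^{-5/4}=O\!\left(\frac{x^2}{\ln^2x}\right).\qquad∎$$

### Proof of Theorem 1

The algorithm keeps at most $K$ tracks, so its output is a $K$-PPP. Taking $x=2$ in (2) shows that $L\le D\le K+2$. Hence all parameters can be computed in polynomial time, and only polynomially many empty bundles are added. Each arm is stretched at most three times, each time by a factor of at most $2$, so its final period is at most $8d_i$. The running time is therefore polynomial.

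The reward bound is trivial if $\varepsilon(K,\tau)=1$. In Parts 1–4 we assume $\varepsilon(K,\tau)<1$, so that $H<K$.

**Part 1: The first compression.** Suppose there are $n$ core tracks, of total value $V_1$. Let $h$ and $V_2$ be the mass and value of the remainder before the second compression.

Lemmas 1 and 3 give $n+h\le K+2$. For each $d\le2b$, fewer than $d$ bundles of period $d$ remain, so $h<2b$.

If $\tau\le D$, all finite nominal periods are at most $L$, and neither compression changes anything. If $\tau>D$, then $L=D$, and the first compression loses at most a fraction $1/b\le\delta/\sqrt L$. In both cases,

$$V_1+V_2\ge\left(1-\frac\delta{\sqrt L}\right)\mathrm{UB}.\tag{5}$$

For the analysis, draw $\theta$ uniformly from $[0,D]$ and take

$$\mathcal P=\mathcal F\cup\{p\le\min\{\theta,L\}\}.$$

Algorithm 1 tries every set that can arise in this way. It therefore suffices to bound the expected value of this random candidate.

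**Part 2: The remainder.** Consider an arm whose bundle is untouched by the second compression, and let $d$ be the period of that bundle. Step 2 stretches it only if $P(d)>\min\{\theta,L\}$.

This event implies $\theta<d$. Indeed, if $L=D$ then $\min\{\theta,L\}=\theta$, and if $L=\tau$ then $P(d)\le d\le L$. So the event has probability at most $d/D$. The expected fraction of value lost is at most

$$\frac dD\cdot\frac1{d+1}<\delta.$$

Now consider an arm affected by the second compression. This requires $\tau>D$, so $a\ge2D$. The arm loses at most a fraction $1/(a+1)$ in the compression. Its bundle then has period at least $a+1$, so it loses at most a further fraction $1/(a+2)$ in Step 2. The total is at most $2/a\le\delta$.

Step 3 loses no value. Hence the new tracks have expected total value at least $(1-\delta)V_2$.

**Part 3: The core.** Let $n'$ be the number of new tracks. Lemmas 3 and 4 give

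$$n'\le h+1+S(2a+1)+|\mathcal P|.$$

Since $h<2b$, $S(2a+1)\le a$ and $|\mathcal P|\le2a$, we have $n'\le H$. Also, the excess $\Delta=\max\{0,\,n+n'-K\}$ satisfies

$$\Delta\le3+S(2a+1)+|\mathcal P|.$$

A prime $p\le L$ lies below $\theta$ with probability $1-p/D$. Membership in $\mathcal F$ raises its probability of belonging to $\mathcal P$ by $p/D\le p/L$. A prime $p>L$ in $\mathcal F$ contributes $1\le p/L$. By Lemma 2(i),

$$\mathbb E|\mathcal P|\le\sum_{p\le L}\left(1-\frac pD\right)+\frac1L\sum_{p\in\mathcal F}p=K\delta+\frac1L\sum_{p\in\mathcal F}p.$$

Thus $\mathbb E\Delta\le K\delta+W$.

If $\Delta>0$, then $n=K+\Delta-n'\ge K-H+\Delta$. We may therefore discard the $\Delta$ least valuable core tracks, at a cost of at most $\Delta V_1/(K-H)$. Keeping the best $K$ tracks is at least as good. So the expected cost of the selection is at most $\eta V_1$, where

$$\eta=\frac{K\delta+W}{K-H},\qquad\delta\le\eta<1.$$

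**Part 4: Combining the losses.** By Parts 2 and 3 and by (5), the returned tracks have value at least

$$(1-\eta)V_1+(1-\delta)V_2\ge(1-\eta)\left(1-\frac\delta{\sqrt L}\right)\mathrm{UB}\ge\bigl(1-\varepsilon(K,\tau)\bigr)\mathrm{UB}.$$

This proves the long-run bound.

Within $T$ time periods, an arm of period $e_i$ is pulled at least $\lfloor T/e_i\rfloor$ times. Every pull after the first has idle time $e_i$. The arm thus earns at least $(T/e_i-2)R_i(e_i)$. Summing over the arms gives the finite-horizon bound.

**Part 5: The size of $\varepsilon$.** Lemma 5 gives $W=O(L/\ln^2L)$, and clearly $H=O(L^{3/2})$. By Lemma 2(ii),

$$\frac W{K\delta}=O\!\left(\frac1{\ln L}\right),\qquad\frac HK=O\!\left(\frac{\ln L}{\sqrt L}\right).$$

If $H\le K/2$, then (3) yields

$$\frac{\varepsilon(K,\tau)}\delta\le\left(1+\frac W{K\delta}\right)\left(1+\frac{2H}K\right)+\frac1{\sqrt L}=1+O\!\left(\frac1{\ln L}\right).$$

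If $H>K/2$, the estimate for $H/K$ bounds $L$ by an absolute constant. Then $K<2H$ is bounded as well. Since $\delta\ge1/(K+2)$ and $\varepsilon(K,\tau)\le1$, the claim holds after enlarging the implied constant. ∎

### Proof of Theorem 2

For bounded $L$, the claim is trivial once $C$ is large enough. So assume that $L$ is large.

Put $z=\sqrt L$, let $\mathcal Q$ be the set of primes in $(z,L]$, and let $m=|\mathcal Q|$. Lemma 2(ii) gives $m\le L\le K$. The instance has two types of arms:

- $K$ *unit arms*, with $R(d)=1$ for all $d\ge1$;
- one *prime arm* for each $p\in\mathcal Q$, with $R_p(d)=p(p+1)\mathbf 1\{d\ge p\}$.

All recovery times are at most $L\le\tau$. Write $G=K+\sum_{p\in\mathcal Q}p$.

**A feasible policy.** Pull prime arm $p$ at the multiples of $p$, and fill all other slots with unit arms. This is feasible because $m\le K$. It shows that

$$\liminf_{T\to\infty}\frac{\mathrm{OPT}(T)}T\ge K+\sum_{p\in\mathcal Q}\frac{p(p+1)-1}p\ge G+m-\frac mz.\tag{6}$$

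**An arbitrary $K$-PPP.** Let $\mathcal A\subseteq\mathcal Q$ be the set of primes $p$ whose arm has period exactly $p$. Such an arm has average reward $p+1$. With any other period, prime arm $p$ has average reward at most $p$. So the prime arms earn at most $\sum_{p\in\mathcal Q}p+|\mathcal A|$ per time period.

Let $M=\prod_{p\in\mathcal A}p$. By the Chinese remainder theorem, there is a residue class modulo $M$ on which all arms of $\mathcal A$ are pulled. A unit arm whose period $e$ is finite and coprime to $M$ is pulled at a fraction $1/e$ of the times in this class. Let $f$ be the total frequency of these unit arms. Averaging the capacity constraint over the class gives

$$f\le K-|\mathcal A|.$$

There are at least $f$ such unit arms, and so at most $K-f$ others. Each of the others has an infinite period or a period divisible by a prime larger than $z$. The unit arms therefore earn at most

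$$f+\frac{K-f}z\le K-|\mathcal A|+\frac{|\mathcal A|}z$$

per time period. Adding the two types, the PPP has average reward at most $G+m/z$.

**The ratio.** Lemma 2(i) gives $G\le K+\sigma(L)=D\pi(L)$. Also $\pi(L)-z\le m\le\pi(L)$. Comparing with (6), the relative loss is at least

$$\frac{m(1-2/z)}{G+m}\ge\frac1{D+1}\left(1-\frac z{\pi(L)}\right)\left(1-\frac2z\right)\ge\left(1-\frac{C\ln L}{\sqrt L}\right)\delta.$$

The last step uses $D\ge L$ and $\pi(L)=\Omega(L/\ln L)$. ∎

### Proof of Corollary 1

Since $\mathrm{OPT}(T)/T\le\mathrm{UB}$, Theorems 1 and 2 apply to both benchmarks. Together they show that the worst-case loss is $(1+O(1/\ln L))\delta$. Lemma 2(ii) gives $\ln L\ge\frac12\ln\min\{K,\tau\}$, which proves the first statement.

For $\tau=\infty$, the inverse square of the loss is $D^2(1+O(1/\ln K))$. By Lemma 2(iii), this equals $K(\ln K+\ln\ln K+O(1))$. ∎

### Proof of Theorem 3

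Put $\Lambda=\ln(NT)$. Let $\mathcal G$ be the event that

$$|\bar R_i(d)-R_i(d)|\le R_{\max}\sqrt{2\Lambda/n_i(d)}$$

for every arm, every idle time and every positive sample count. There are at most $NT^2$ such triples. By the Azuma–Hoeffding inequality, each fails with probability at most $2(NT)^{-4}$. Since $\mathrm{UB}\le NR_{\max}$, failure of $\mathcal G$ costs at most $2R_{\max}$ in expectation.

Expected reward equals the expected sum of the means of the pulls. It therefore suffices to bound the sum of the means of the recorded pulls on $\mathcal G$.

**Optimism.** On $\mathcal G$, we have $U_i(d')\ge R_i(d')\ge R_i(d)$ for all $d'\ge d$. Hence $R_i\le\hat R_i\le U_i$. In particular, the value of (1) under $\hat R$ is at least $\mathrm{UB}$.

In a phase of length $\psi\le\phi$, an arm of period $e_i$ has $s_i$ recorded pulls, where $\psi/e_i-2\le s_i\le\phi/e_i$. Theorem 1 gives

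$$\sum_is_i\hat R_i(e_i)\ge\psi\bigl(1-\varepsilon(K,\infty)\bigr)\mathrm{UB}-2NR_{\max}.$$

There are at most $\phi$ phases, so the last terms sum to $O(NR_{\max}\sqrt T)$.

**Estimation error.** Fix $i$ and $d<\phi$, and let $n$ be the sample count at the start of a phase. Replacing $\hat R_i(d)$ by $R_i(d)$ costs at most

$$R_{\max}\min\left\{1,\ 2\sqrt{2\Lambda/n}\right\}$$

for each recorded pull in that phase.

Phases that start with $n<\phi/d$ record at most $2\phi/d$ such pulls in total. In any later phase the count at most doubles, so the $j$th recorded pull has $n\ge j/2$ and costs at most $4R_{\max}\sqrt{\Lambda/j}$. With $n_i(d)$ now denoting the final count, the total cost for $(i,d)$ is at most

$$\frac{2R_{\max}\phi}d+8R_{\max}\sqrt{\Lambda\,n_i(d)}.$$

Since $\sum_dd\,n_i(d)\le T$, the Cauchy–Schwarz inequality gives

$$\sum_{d<\phi}\sqrt{n_i(d)}\le\sqrt{T(1+\ln\phi)}.$$

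Summing over $d$ and $i$ bounds the estimation error by $O(R_{\max}N\sqrt T\ln(NT))$. ∎

### Proof of Proposition 1

Fix $a\in\{1,\dots,K-1\}$ and put $\rho=\min\{a/(a+1),\,1-a/K\}$. Let $e(d)=d$ for $d\le2a$. For larger $d$, let $e(d)=c2^\ell$ as in the proof of Lemma 3. Then $\rho\le d/e(d)\le1$, and the odd part of $e(d)$ is at most $2a-1$.

Take an optimal solution $y$ of the finite form of (1). Replace each weight $y_{i,d}$ by weight $\rho\,y_{i,d}\,e(d)/d$ on period $e(d)$. No weight increases, so the arm constraints still hold. The total frequency is at most $\rho K\le K-a$. By monotonicity, the objective is at least $\rho\,\mathrm{UB}$.

Now solve (1) with capacity $K-a$, allowing only the periods $e(d)$. The argument of Lemma 1 gives nominal periods with total mass at most $K-a+1$ and total value at least $\rho\,\mathrm{UB}$.

For each of the $a$ possible odd parts $o$, merge the corresponding bundles in pairs down to period $o$, as in Lemma 3. This adds mass less than $1/o$. Then pad their number to a multiple of $o$ and merge them into tracks, which adds mass at most $(o-1)/o$. The number of tracks is thus strictly less than $(K-a+1)+a$, and so at most $K$.

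Maximizing over $a$ gives the ratio $\gamma_K'$. The choice $a=\lfloor\sqrt K\rfloor$ shows that $\gamma_K'\ge1-1/\sqrt K$.

Finally, let $a$ be the smallest maximizer in the definition of $\gamma_K$. It is the smallest minimizer of $a+K/a$, so $K>a(a-1)$. Clearly $\gamma_K<a/(a+1)$. The inequality $\gamma_K<1-a/K$ is equivalent to $K^2>a^2(a+1)$. This holds if $a=1$, if $a\ge3$, and if $a=2$ and $K\ge4$. The only remaining case is $K=3$, where $\gamma_3'=1/2>2/5=\gamma_3$. ∎
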